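\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}
\newcommand{\Walk}{\textnormal{\textsc{Walk}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof for Sublinear-Time Solving of Diagonally Dominant Systems via Stratified Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating one coordinate of the solution of $Sz=b$, where every row of $S$ is diagonally dominant by a margin $\delta>0$. Feng, Li and Peng showed that additive error $\eps$ can be achieved with $O\bigl(\frac{\norm{b}^2S_{\max}}{\delta^3\eps^2}\log\frac{\norm{b}}{\delta\eps}\bigr)$ queries in the worst case, where $S_{\max}=\max_i|S_{ii}|$ is not given to the algorithm. Their proof couples an unbiased random walk estimator with a truncated copy of it. We give a shorter proof that uses one sampler and no coupling. We write the coordinate as an integral over $(0,1]$, cut the interval into equal cells, and sample once from every cell but the first. The argument also removes the logarithm: every execution makes at most $9\norm{b}^2S_{\max}/(\delta^3\eps^2)$ queries. Independently of this, we give a short proof of their $\Omega(S_{\max})$ lower bound for general diagonally dominant matrices.
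\end{abstract}

\section{Introduction}

Linear systems with a diagonally dominant (DD) matrix describe PageRank, electrical networks and opinion dynamics. Often only one coordinate of the solution is wanted, and one may hope to find it while reading little of the input. Andoni, Krauthgamer and Pogrow~\cite{AKP} achieved this for well-conditioned symmetric DD systems. Feng, Li and Peng~\cite{FLP} then handled all strictly DD systems, with no assumption on symmetry or signs.

The starting point of~\cite{FLP} is a random walk that stops by tossing a coin at every step. It yields an unbiased estimate, but its length is unbounded. Most of the proof of their main theorem is spent on turning a bound on the expected number of queries into a worst-case bound.

In this paper, we prove that theorem without such a conversion. We replace all the coins of a walk by a single number, which bounds the length of the walk before it starts. We then spread these numbers evenly over the walks. The whole proof is in Sections~\ref{sec:prelim} and~\ref{sec:alg}, and the only probabilistic inequality it uses is Markov's.

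\subsection{Main results}

\paragraph{The problem and computational model}
We work in the setting of~\cite{FLP}. For $S\in\R^{n\times n}$, put $\dout_v=\sum_{w\ne v}|S_{vw}|$ and $S_{\max}=\max_v|S_{vv}|$. The \emph{out-neighbors} of a vertex $v\in[n]$ are the $w\neq v$ with $S_{vw}\ne0$.

\begin{definition}[$\delta$-DD matrix]
The matrix $S$ is \emph{$\delta$-DD} if $|S_{vv}|-\dout_v\ge\delta$ for every $v\in[n]$.
\end{definition}

\begin{definition}[$(S,b)$-oracle]
An algorithm reads $S$ and $b\in\R^n$ through three operations of unit cost.
\begin{enumerate}
\item A \textbf{vertex query} at $v$ reveals $S_{vv}$, $b_v$, $\dout_v$ and the number of out-neighbors of $v$.
\item A \textbf{neighbor query} at $v$ with index $i$ reveals the $i$-th out-neighbor of $v$.
\item A \textbf{random walk query} at $v$ draws an out-neighbor $w$ with probability $|S_{vw}|/\dout_v$, using fresh randomness, and reveals $w$ and $S_{vw}$. The answer is $\perp$ if $\dout_v=0$.
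\end{enumerate}
\end{definition}

For $\delta>0$ a $\delta$-DD matrix is invertible (this standard fact also follows from our proof). We write $z^*=S^{-1}b$.

\subsubsection{Algorithmic results}

\begin{theorem}\label{thm:main}
Let $\delta>0$, let $S$ be $\delta$-DD, and let $b\in\R^n$. Given $\delta$, $\norm{b}$, an error bound $\eps>0$ and a vertex $u$, Algorithm~\ref{alg:est} returns $z_u$ with $\Pr[\,|z_u-z^*_u|<\eps\,]\ge 2/3$. In every execution, it makes at most
\[
\frac{9\,\norm{b}^2\,S_{\max}}{\delta^3\eps^2}
\]
queries to the $(S,b)$-oracle.
\end{theorem}

This is the main theorem of Feng, Li and Peng~\cite[Theorem~1.3]{FLP}, with the same inputs and the same guarantee, but without their factor $\log\frac{\norm b}{\delta\eps}$ (which, as in their proof, is read as being at least a constant). Their relative error bound~\cite[Corollary~1.5]{FLP} loses its logarithm too.

\begin{corollary}\label{cor:rel}
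If in addition $b\neq0$ and $S_{\max}$ is given, then $36S_{\max}^3/(\delta^3\eps^2)$ queries suffice to obtain $|z_u-z_u^*|<\eps\norm{z^*}$ with probability at least $2/3$.
\end{corollary}

\paragraph{Comparison to~\cite{FLP}.}
The only earlier proof that we know is the original one, in Sections~3, A.1 and~A.2 of~\cite{FLP}. It has five steps.
\begin{enumerate}
\item A coin-tossing sampler halts almost surely, and its mean solves $Sz=b$.
\item The average of many samples concentrates, by a second moment bound.
\item A second sampler, which gives up when its survival probability is tiny, has bounded cost.
\item The two samplers are close in total variation distance. This is shown by coupling them and conditioning on an infinite trajectory.
\item A further coupling and a union bound transfer step~2 to the second sampler.
\end{enumerate}
The usual shortcut for steps~3--5 is to abort after a constant times the bound on the expected cost. It does not apply directly, because that bound involves the unknown $S_{\max}$.

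We keep the recurrence of step~1, the second moment bound of step~2, and the observation from step~3 that survival probabilities decay geometrically. Steps~4 and~5 disappear, as do the second sampler and all infinite trajectories. In their place we need one change of variables and one harmonic sum.

\subsubsection{Lower bound}

The linear dependence on $S_{\max}$ is necessary~\cite[Theorem~1.8]{FLP}. We reprove this in the following explicit form. The proof of Theorem~\ref{thm:main} does not use it.

\begin{theorem}\label{thm:lb}
Let $n\ge5$. Consider the instances in which $S\in\R^{n\times n}$ is $1$-DD, $S_{\max}=\lfloor\sqrt n/2\rfloor+1$, every vertex has at most one out-neighbor, and $b\in\{0,1\}^n$ is non-zero. An algorithm that estimates $z^*_u$ within $1/6$ with probability at least $2/3$, for all such instances and all $u$, makes at least $S_{\max}$ queries in the worst case.
\end{theorem}

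\paragraph{Comparison to~\cite{FLP}.}
Their argument uses Ramanujan graphs and bounds on hitting and mixing times, whereas ours uses a directed path. Their matrices have the additional property of being symmetric, so their bound also covers the Friedkin--Johnsen model below. Our path does not give that extension.

\subsubsection{Applications to the Friedkin--Johnsen opinion dynamics}

In the Friedkin--Johnsen model~\cite{FJ}, innate opinions $b\in[0,1]^n$ on a weighted undirected graph with Laplacian $L$ lead to the equilibrium opinions $z^*=(I+L)^{-1}b$. Neumann, Dong and Peng~\cite{NDP} studied how to estimate one such opinion in sublinear time. With $W$ denoting the largest weighted degree, the bound of~\cite[Theorem~1.10]{FLP} is $O(\frac{W+1}{\eps^2}\log\frac1\eps)$ queries.

\begin{corollary}\label{cor:fj}
One equilibrium opinion can be estimated with error less than $\eps$, with probability at least $2/3$, using at most $9(W+1)/\eps^2$ queries. The value of $W$ need not be known.
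\end{corollary}

\subsection{Technical overview}

\paragraph{Algorithm overview.}
The walk of~\cite{FLP} continues from a vertex $v$ with probability $\rho_v=\dout_v/|S_{vv}|$. One can toss this coin by testing whether a uniform $s\in(0,1]$ is at most $\rho_v$. If it is, then $s/\rho_v$ is again uniform and can serve for the next toss. So one \emph{seed} $s$ drives the whole walk, and $z_u^*$ is the integral over $s$ of the expected output.

The seed grows by a factor of at least $e^{\delta/S_{\max}}$ per move and never exceeds $1$. Hence a walk with seed $s$ makes at most $\frac{S_{\max}}{\delta}\ln\frac1s$ moves, whichever path it takes. We estimate the integral by drawing one seed from each of $t$ equal cells. Only the first cell has unbounded cost, and we skip it, which biases the estimate by at most $\norm b/(\delta t)$. Since $\ln\frac1s$ is integrable, the other cells cost $O(tS_{\max}/\delta)$ in total.

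\paragraph{Proof overview of the lower bound.}
We hide a directed path of length $k\approx\sqrt n/2$ among $n$ vertices, and store one bit at its far end. With edge weights $k$, this bit changes the solution at the start of the path by a constant. In $k$ queries an algorithm cannot read the bit by following the path, and it is unlikely to guess a vertex further ahead.

\subsection{Other related work}

Solving linear systems by randomly stopped walks goes back to von Neumann and Ulam; see Forsythe and Leibler~\cite{FL} and Wasow~\cite{Wasow}. Concurrently with~\cite{FLP}, Kwok, Wei and Yang~\cite{KWY} gave sublinear-time solvers for asymmetric DD systems. They truncate a Neumann series at a length computed from a supplied gap parameter, and their bounds are stated in terms of that length.

Our sampling devices are also classical. Generating a stopping time from one uniform number is the inversion method~\cite{Devroye}. Taking one random point per cell is stratified sampling, as in Haber's quadrature rule~\cite{Haber}. The closest use that we know is by Vihola~\cite[Definition~13]{Vihola}, who stratifies the random truncation level of unbiased multilevel estimators in this way, and analyzes variance and expected cost. Booth~\cite{Booth} stratifies the distance to collision in neutron transport. Reid et al.~\cite{Reid} couple the lengths of graph random walks through their quantiles, with an application to PageRank. These works aim to reduce variance. Here stratification serves to bound the cost of every execution, when the stopping probabilities are not known in advance.

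\section{Preliminaries}\label{sec:prelim}

Let $S$ be $\delta$-DD with $\delta>0$. Define
\[
B=\frac{\norm b}{\delta},\qquad K=\frac{S_{\max}}{\delta}\ge1,\qquad
\rho_v=\frac{\dout_v}{|S_{vv}|},\qquad g_v=\frac{b_v}{(1-\rho_v)S_{vv}}.
\]
A vertex query at $v$ determines $\rho_v$ and $g_v$. The number $K$ appears only in the analysis. Diagonal dominance says that $(1-\rho_v)|S_{vv}|\ge\delta$, and therefore
\begin{equation}\label{eq:basic}
|g_v|\le B\qquad\text{and}\qquad \rho_v\le 1-1/K\le e^{-1/K}.
\end{equation}

\section{The Algorithm for DD Systems}\label{sec:alg}

\paragraph{Basic subroutine}
The following procedure is the recursive sampler of~\cite{FLP}, with its coins replaced by a seed. If it reaches line~3, then $0<s\le\rho_v$, so $v$ has an out-neighbor and the new seed again lies in $(0,1]$.

\begin{algorithm}[H]
\caption{$\Walk(v,s)$, for a vertex $v$ and a seed $s\in(0,1]$}\label{alg:walk}
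\begin{algorithmic}[1]
\STATE Compute $\rho_v$ and $g_v$ by a vertex query at $v$
\STATE \textbf{if} $s>\rho_v$ \textbf{then return} $g_v$
\STATE Obtain $w$ and $S_{vw}$ by a random walk query at $v$
\STATE \textbf{return} $-\sgn(S_{vv}S_{vw})\cdot\Walk(w,s/\rho_v)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
Every execution of $\Walk(v,s)$ makes at most $1+2K\ln(1/s)$ queries and returns a value in $[-B,B]$. Its expected output $f_v(s)$ satisfies
\[
\int_0^1 f_v(s)\,ds=z^*_v .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, after $m$ recursive calls the seed is at least $se^{m/K}$. It is also at most $1$, so $m\le K\ln(1/s)$. An execution with $m$ recursive calls makes $2m+1$ queries, and it returns $\pm g_w\in[-B,B]$ for some $w$.

On each interval $[a,1]$ with $a>0$, the procedure uses $s$ only through comparisons with finitely many products of the numbers $\rho_w$. So $f_v$ is a step function there. As $|f_v|\le B$, the integral $x_v=\int_0^1f_v(s)\,ds$ exists.

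For $s>\rho_v$ we have $f_v(s)=g_v$. For $s\le\rho_v$, line~3 picks $w$ with probability $|S_{vw}|/(\rho_v|S_{vv}|)$, so
\[
f_v(s)=-\sum_{w\ne v}\frac{S_{vw}}{\rho_vS_{vv}}\,f_w(s/\rho_v).
\]
Integrating over both ranges, and using $\int_0^{\rho_v}f_w(s/\rho_v)\,ds=\rho_vx_w$, gives
\[
x_v=(1-\rho_v)g_v-\sum_{w\ne v}\frac{S_{vw}}{S_{vv}}\,x_w
=\frac1{S_{vv}}\Bigl(b_v-\sum_{w\ne v}S_{vw}x_w\Bigr).
\]
(If $\rho_v=0$, the second range is empty and the sum vanishes.) Thus $Sx=b$. Since $b$ was arbitrary, $S$ is invertible, and $x=z^*$.
\end{proof}

\paragraph{An algorithm with bounded worst-case running time}
We estimate the integral by stratified sampling, leaving out the cell $(0,1/t]$.

\begin{algorithm}[H]
\caption{\textsc{Estimate}$(u,\delta,\eps,\norm b)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE $B\gets\norm b/\delta$ and $t\gets\lfloor 3B^2/\eps^2\rfloor+1$
\FOR{$i=1,\dots,t-1$, independently}
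\STATE Draw $s_i$ uniformly from $\bigl(\frac it,\frac{i+1}t\bigr]$ and set $Y_i\gets\Walk(u,s_i)$
\ENDFOR
\STATE \textbf{return} $z_u=\frac1t\sum_{i=1}^{t-1}Y_i$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} We have $\E[Y_i]=t\int_{i/t}^{(i+1)/t}f_u(s)\,ds$. By Lemma~\ref{lem:walk},
\[
\bigl|z_u^*-\E[z_u]\bigr|=\Bigl|\int_0^{1/t}f_u(s)\,ds\Bigr|\le\frac Bt.
\]
The $Y_i$ are independent and lie in $[-B,B]$, so $z_u$ has variance at most $(t-1)B^2/t^2$. Adding the squared bias,
\[
\E\bigl[(z_u-z_u^*)^2\bigr]\le\frac{(t-1)B^2}{t^2}+\frac{B^2}{t^2}=\frac{B^2}{t}<\frac{\eps^2}3.
\]
Markov's inequality now gives $\Pr[\,|z_u-z^*_u|\ge\eps\,]<1/3$.

\emph{Query complexity.} Since $s_i>i/t$, we have $\ln(1/s_i)\le\ln(t/i)\le\sum_{j=i}^{t-1}1/j$. When we sum over $i$, each term $1/j$ occurs exactly $j$ times. By Lemma~\ref{lem:walk}, the number of queries is therefore at most
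\[
\sum_{i=1}^{t-1}\Bigl(1+2K\sum_{j=i}^{t-1}\frac1j\Bigr)=(1+2K)(t-1)\le 3K\cdot\frac{3B^2}{\eps^2}
=\frac{9\,\norm b^2\,S_{\max}}{\delta^3\eps^2}.\qedhere
\]
\end{proof}

\begin{remark}[Implementation]\label{rem:impl}
The proof works for any $B\ge\norm b/\delta$, and then gives the bound $9KB^2/\eps^2$. After line~1, the algorithm performs $O(1)$ arithmetic operations per query. It can also be run with biased coins only, as in~\cite{FLP}: store the interval on which the current seed is conditionally uniform, decide the test $s>\rho_v$ by one coin, and update the interval.
\end{remark}

Corollaries~\ref{cor:rel} and~\ref{cor:fj} follow by choosing parameters; see Appendix~\ref{app:alg}.

\section{The Lower Bound}\label{sec:lb}

We now construct the hard instances for Theorem~\ref{thm:lb}. Let $k=\lfloor\sqrt n/2\rfloor$ and $u=v_0=1$. Let $(v_1,\dots,v_k)$ be a uniformly random sequence of distinct vertices other than $u$. For $0\le i<k$, the only non-zero entries in row $v_i$ of $S$ are
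\[
S_{v_iv_i}=k+1\qquad\text{and}\qquad S_{v_iv_{i+1}}=-k .
\]
All other rows are those of the identity matrix. With $e_v$ denoting a standard basis vector, put $b^0=e_u$ and $b^1=e_u+e_{v_k}$. Both $(S,b^0)$ and $(S,b^1)$ meet the hypotheses of Theorem~\ref{thm:lb}. The next two lemmas are proved in Appendix~\ref{app:lb}, the second by a standard pointer-chasing argument.

\begin{lemma}\label{lem:gap}
The solutions of $Sz=b^0$ and $Sz=b^1$ differ by more than $1/3$ at $u$.
\end{lemma}

\begin{lemma}\label{lem:hide}
An algorithm that makes at most $k$ queries to the $(S,b^0)$-oracle makes a query at $v_k$ with probability less than $1/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that an algorithm makes at most $k=S_{\max}-1$ queries. Run it on both instances with the same random choices. The two runs agree unless $v_k$ is queried, so by Lemma~\ref{lem:hide} they give the same output with probability more than $2/3$. By Lemma~\ref{lem:gap}, a common output is wrong for at least one instance. The two failure probabilities thus sum to more than $2/3$, and one of them exceeds $1/3$.
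\end{proof}

\begin{thebibliography}{99}

\bibitem{AKP} A.~Andoni, R.~Krauthgamer and Y.~Pogrow. On solving linear systems in sublinear time. In \emph{ITCS}, 2019. arXiv:1809.02995.

\bibitem{Booth} T.~E. Booth. Insights into stratified splitting techniques for Monte Carlo neutron transport. \emph{Nuclear Science and Engineering}, 151(2):224--236, 2005.

\bibitem{Devroye} L.~Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem{FLP} W.~Feng, Z.~Li and P.~Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin--Johnsen model. arXiv:2509.13112, 2025.

\bibitem{FL} G.~E. Forsythe and R.~A. Leibler. Matrix inversion by a Monte Carlo method. \emph{Math. Tables Aids Comput.}, 4:127--129, 1950.

\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen. Social influence and opinions. \emph{Journal of Mathematical Sociology}, 15(3--4):193--206, 1990.

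\bibitem{Haber} S.~Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.}, 20:361--368, 1966.

\bibitem{KWY} T.~C. Kwok, Z.~Wei and M.~Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.

\bibitem{NDP} S.~Neumann, Y.~Dong and P.~Peng. Sublinear-time opinion estimation in the Friedkin--Johnsen model. In \emph{The ACM Web Conference}, 2024.

\bibitem{Reid} I.~Reid, S.~Markou, K.~Choromanski, R.~E. Turner and A.~Weller. Variance-reducing couplings for random features. arXiv:2405.16541, 2024.

\bibitem{Vihola} M.~Vihola. Unbiased estimators and multilevel Monte Carlo. \emph{Operations Research}, 66(2):448--462, 2018. arXiv:1512.01022.

\bibitem{Wasow} W.~R. Wasow. A note on the inversion of matrices by random walks. \emph{Math. Tables Aids Comput.}, 6:78--81, 1952.

\end{thebibliography}

\appendix

\section{Omitted Proofs for Algorithms}\label{app:alg}

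\begin{proof}[Proof of Corollary~\ref{cor:rel}]
The absolute values in any row of $S$ sum to at most $2S_{\max}$, so $\norm b\le2S_{\max}\norm{z^*}$. Apply Theorem~\ref{thm:main} with the error bound $\eps\norm b/(2S_{\max})$, which is at most $\eps\norm{z^*}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fj}]
The matrix $I+L$ is $1$-DD with $S_{\max}=W+1$, and $\norm b\le1$. Run Algorithm~\ref{alg:est} with $B=1$, as Remark~\ref{rem:impl} allows.
\end{proof}

\section{Omitted Proofs for Lower Bound}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The difference $y$ of the two solutions satisfies $Sy=e_{v_k}$. Hence $y_{v_k}=1$ and $y_{v_i}=\frac k{k+1}\,y_{v_{i+1}}$ for $i<k$. It follows that $y_u=(1+1/k)^{-k}>1/e>1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Fix the random choices of the algorithm. Every vertex has at most one out-neighbor, so the answer to a query at $v$ is determined by row $v$ of $S$ and by $b^0_v$. Call the $j$-th query \emph{lucky} if it is made at one of $v_j,\dots,v_k$. As $j\le k$, every query at $v_k$ is lucky.

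If none of the first $j-1$ queries is lucky, then each of them is made at one of $v_0,\dots,v_{j-2}$ or off the path. Their answers are then the same as if the path ended at $v_{j-1}$. Let $q_j$ be the vertex of the $j$-th query on that shortened instance, or $q_j=u$ if there is no such query. Then $q_j$ depends only on $v_0,\dots,v_{j-1}$, and the $j$-th query can be the first lucky one only if $q_j\in\{v_j,\dots,v_k\}$.

Given $v_0,\dots,v_{j-1}$, this set is a uniformly random $(k-j+1)$-subset of the other $n-j$ vertices. So it contains $q_j$ with probability at most $\frac{k-j+1}{n-j}\le\frac k{n-1}$. Summing over $j$, and using $n\ge5$, some query is lucky with probability at most
\[
\frac{k^2}{n-1}\le\frac{n}{4(n-1)}<\frac13.\qedhere
\]
\end{proof}

\end{document}
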